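\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\F}{\mathbb{F}}
\renewcommand{\qedsymbol}{\ensuremath{\blacksquare}}

\begin{document}

\title{A Counting Proof of the Capacity Region of Distributed Multi-User Secret Sharing with Multiple Secrets per User}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distributed multi-user secret sharing (DMUSS), a dealer with private randomness places $m$ independent uniform secrets on $n$ storage nodes of equal size. Each secret must be recoverable from a prescribed set of nodes, and a user who reads the sets of $t<m$ secrets must learn nothing about any other single secret. Chigullapally, Athi, Lalitha and Karamchandani stated the capacity region of this problem, extending the case $t=1$ due to Khalesi, Mirmohseni and Maddah-Ali. We give a short, self-contained proof of their theorem. Achievability rests on one union bound for a random decoding matrix, and uses no polynomial interpolation, matching theorem, determinant or time sharing. The proof covers every storage structure and every alphabet $\F_q$. It attains each rational point of the region exactly, with zero error, at a suitable node size.
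\end{abstract}

\section{Introduction}
Secret sharing, which goes back to Shamir \cite{Sha79} and Blakley \cite{Bla79}, splits a secret into shares so that some sets of shares determine it while others reveal nothing about it. Soleymani and Mahdavifar \cite{SM21} studied a distributed multi-user version. There the shares sit on storage nodes, and each user recovers a secret of its own from the nodes it can read. Under \textit{weak secrecy}, a user's view must be independent of each other secret taken separately. Under \textit{perfect secrecy}, it must be independent of all of them jointly.

Khalesi et al.\ \cite{KMM21} found the capacity region under weak secrecy when the sets of nodes are arbitrary. They first raise an integer rate tuple until it fills the storage, and then attach a Shamir-type polynomial to each user. The polynomials are coupled by a linear system, and the main work is to choose evaluation points and multipliers that make this system nonsingular. Non-integer rates are reached by memory sharing. Chigullapally et al.\ \cite{CALK23} let each user request $t$ secrets. They state the resulting capacity region as their Theorem~1, and refer to the argument of \cite{KMM21} for its proof.

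The closest work to ours, and the simplest approach we know of, is that of Wu et al.\ \cite{WLK23}. They treat perfect secrecy for $t=1$, and discuss weak secrecy in their Section~VI. They take the shares to be independent and uniform, design linear decoders first, and reduce secrecy to rank conditions. To meet these conditions they fill the decoding matrix with indeterminates and find matchings by Hall's theorem. The matchings show that certain minors are nonzero polynomials, and a lemma on polynomials over finite fields supplies a point where none of them vanishes. Time sharing handles non-integer rates.

We keep the decoder-first protocol of \cite{WLK23}, which is a form of coset coding \cite{OW84}, and replace this whole existence argument by a direct count. For a random decoding matrix, the left side of each capacity inequality counts the possible linear dependencies among the rows. The right side gives the probability of each one. The inequalities are therefore just what a union bound needs. Counting of this kind is standard for random linear codes (see, e.g., \cite{Csi82}); our contribution is the observation that it proves the achievability part of the theorem without further tools.

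\textit{Notation:} We write $[n]=\{1,\ldots,n\}$ and $y_B=(y_i)_{i\in B}$, and similarly for other indexed families. Given sets $A_1,\ldots,A_m$ and $J\subseteq[m]$, we put $A(J)=\bigcup_{j\in J}A_j$. Entropies are in base $q$.

\subsection{Our Contributions}
\begin{itemize}
\item We obtain all the required rank conditions from a single union bound (Section~\ref{sec:matrix}, Lemma~\ref{lem:matrix}).
\item We deduce the capacity theorem of \cite{CALK23} for every storage structure, every $1\le t<m$ and every prime power $q$. As in \cite{KMM21}, the dealer has private randomness and the node size may grow. The only facts used without proof are elementary linear algebra and basic entropy inequalities, including Fano's (Section~\ref{sec:protocol}, Lemma~\ref{lem:protocol}, and Section~\ref{sec:capacity}, Theorem~\ref{thm:main}).
\end{itemize}

\section{System Model}
Fix a prime power $q$ and integers $n\ge1$ and $1\le t<m$. The system is as follows.
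\begin{itemize}
\item There are $n$ storage nodes. Node $i$ holds $y_i\in\F_q^K$, where $K$ is the \textit{node size}.
\item There are $m$ independent secrets. Secret $s_j$ is uniform on $\F_q^{r_j}$, and its \textit{rate} is $r_j/K$.
\item Secret $s_j$ has a \textit{storage set} $A_j\subseteq[n]$. The \textit{storage structure} $\mathcal{A}=(A_1,\ldots,A_m)$ is given and arbitrary.
\item For each $S\subseteq[m]$ with $|S|=t$, one user requests $s_S$ and reads $y_{A(S)}$.
\end{itemize}

\begin{definition}
A distributed secret sharing protocol (DSSP) consists of a randomized encoder taking $s_{[m]}$ to $y_{[n]}$, and decoders $\mathcal{D}_1,\ldots,\mathcal{D}_m$. Its error probability is
\[
\varepsilon=\max_{j\in[m]}\Pr\big[\mathcal{D}_j(y_{A_j})\ne s_j\big].
\]
It is weakly secure if
\begin{equation}\label{eq:weak}
H(s_j\mid y_{A(S)})=H(s_j)\quad\text{whenever } |S|=t,\ j\notin S.
\end{equation}
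\end{definition}

\begin{remark}
The encoder is written as a function of the secrets in \cite{CALK23}, but the scheme of \cite{KMM21} that is invoked there draws random symbols, and the theorem needs them. For example, let $t=1$ and $\mathcal{A}=(\{1,2\},\{1,3\},\{2,3\})$. A deterministic weakly secure encoder has $H(y_i)=H(y_i\mid s_1)\le r_2+r_3$ for $i=1,2$. It therefore cannot approach the rate tuple $(1,0,0)$, which lies in the stated region.
\end{remark}

\section{DSSP from a Random Decoding Matrix}
Let $\F$ be the field with $Q=q^{m+n}$ elements, and identify each element of $\F$ with $m+n$ symbols of $\F_q$. Fix integers $L\ge1$ and $k_1,\ldots,k_m\ge0$. In this section, node contents and secrets are column vectors $y_i\in\F^L$ and $s_j\in\F^{k_j}$. Thus $K=(m+n)L$, and $s_j$ has rate $k_j/L$.

\subsection{Choice of the decoding matrix}\label{sec:matrix}
A \textit{decoding matrix} is a block matrix $G=[G_{j,i}]_{j\in[m],\,i\in[n]}$ with $G_{j,i}\in\F^{k_j\times L}$ and $G_{j,i}=0$ for $i\notin A_j$. The \textit{support} of a row vector $x=(x_1,\ldots,x_m)$, where $x_j\in\F^{k_j}$, is the set $\{j:x_j\ne0\}$. The $i$-th block of $xG$ is $(xG)_i=\sum_jx_jG_{j,i}$.

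\begin{lemma}\label{lem:matrix}
There is a decoding matrix $G$ with the following property. Whenever $\emptyset\ne J\subseteq[m]$ and $B\subseteq[n]$ satisfy
\begin{equation}\label{eq:pair}
\sum_{j\in J}k_j\le L\,|A(J)\setminus B|,
\end{equation}
every $x$ with support $J$ has $(xG)_i\ne0$ for some $i\notin B$.
\end{lemma}

\begin{proof}
Draw the entries of the blocks $G_{j,i}$ with $i\in A_j$ independently and uniformly from $\F$. Fix a pair $(J,B)$ satisfying \eqref{eq:pair} and a vector $x$ with support $J$.

For each $i\in A(J)$, some $j$ has both $x_j\ne0$ and $i\in A_j$, so $(xG)_i$ is uniform on $\F^L$. These blocks are independent, because they involve disjoint columns of $G$. Hence they vanish for all $i\in A(J)\setminus B$ with probability $Q^{-L|A(J)\setminus B|}$.

This event is the same for all $Q-1$ nonzero multiples of $x$, and at most $Q^{\sum_{j\in J}k_j}$ vectors have support $J$. So the property fails for $(J,B)$ with probability at most
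\[
\frac{Q^{\sum_{j\in J}k_j}}{Q-1}\cdot Q^{-L|A(J)\setminus B|}\le\frac1{Q-1}.
\]
There are at most $(2^m-1)2^n<Q-1$ pairs $(J,B)$, so some $G$ fails for none of them.
\end{proof}

\subsection{The protocol}\label{sec:protocol}
Write $s$ for the column vector of all secrets, and $y\in\F^{nL}$ for that of all node contents.

\begin{algorithm}[H]
\caption{DSSP from a decoding matrix}\label{alg:dssp}
\begin{enumerate}
\item[(a)] \textbf{(Setup)} Fix a public matrix $G$ as in Lemma~\ref{lem:matrix}.
\item[(b)] \textbf{(Encoding)} Choose $y$ uniformly among the solutions of $Gy=s$, and store $y_i$ on node $i$.
\item[(c)] \textbf{(Decoding)} Output $\mathcal{D}_j(y_{A_j})=\sum_{i\in A_j}G_{j,i}\,y_i$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:protocol}
Suppose that
\begin{align}
k_j&\le L\,|A_j\setminus A(S)| &&\text{whenever } |S|=t,\ j\notin S,\label{eq:k1}\\
\sum_{j\in J}k_j&\le L\,|A(J)| &&\text{for all } J\subseteq[m].\label{eq:k2}
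\end{align}
Then Algorithm~\ref{alg:dssp} is a weakly secure DSSP with zero error.
\end{lemma}

\begin{proof}
By \eqref{eq:k2}, Lemma~\ref{lem:matrix} applies with $B=\emptyset$ and every nonempty $J$, so the rows of $G$ are linearly independent. Hence $Gy=s$ has the same positive number of solutions for every $s$. The encoder is therefore well defined, and $y$ is uniform on $\F^{nL}$ because $s$ is uniform. Decoding is correct, since $\mathcal{D}_j(y_{A_j})$ is the $j$-th block of $Gy$.

Now let $|S|=t$, $j\notin S$ and $B=A(S)$. By \eqref{eq:k1}, Lemma~\ref{lem:matrix} applies with $J=\{j\}$, so the rows of $[G_{j,i}]_{i\notin B}$ are linearly independent. In
\begin{equation}\label{eq:pad}
s_j=\sum_{i\in B}G_{j,i}\,y_i+\sum_{i\notin B}G_{j,i}\,y_i,
\end{equation}
the second sum is thus uniform on $\F^{k_j}$ and independent of $y_B$, while the first is a function of $y_B$. So $s_j$ is uniform given $y_B$, which is \eqref{eq:weak}.
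\end{proof}

\section{Capacity Region of DMUSS}\label{sec:capacity}
We follow \cite{KMM21} in allowing a vanishing error probability. The theorem shows that insisting on zero error gives the same region.

\begin{definition}
A tuple $R=(R_1,\ldots,R_m)$ is achievable if there is a sequence of weakly secure DSSPs with $K\to\infty$, $\varepsilon\to0$ and $r_j/K\to R_j$ for every $j$. The capacity region is the closure of the set of achievable tuples.
\end{definition}

\begin{theorem}[{stated in \cite[Theorem 1]{CALK23}}]\label{thm:main}
For every prime power $q$, every storage structure and every $1\le t<m$, the capacity region is the set of $R\in\mathbb{R}_{\ge0}^m$ such that
\begin{align}
R_j&\le|A_j\setminus A(S)| &&\text{whenever } |S|=t,\ j\notin S,\label{eq:R1}\\
\sum_{j\in J}R_j&\le|A(J)| &&\text{for all } J\subseteq[m].\label{eq:R2}
\end{align}
Moreover, every point of this set is achievable with zero error, and every rational point is the exact rate tuple of a weakly secure DSSP with zero error.
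\end{theorem}

The set in the theorem is closed and convex, so it equals the convex hull that appears in the wording of \cite{CALK23}.

\begin{proof}
\textit{Achievability.} Let $R\ge0$ satisfy \eqref{eq:R1} and \eqref{eq:R2}. For any $L\ge1$, the integers $k_j=\lfloor LR_j\rfloor$ satisfy \eqref{eq:k1} and \eqref{eq:k2}. Lemma~\ref{lem:protocol} gives a weakly secure DSSP with zero error and rates $\lfloor LR_j\rfloor/L$. These rates tend to $R_j$ as $L\to\infty$, and they equal $R_j$ when $L$ is a common denominator of $R_1,\ldots,R_m$. (A node size not divisible by $m+n$ is handled by leaving fewer than $m+n$ symbols per node unused, which does not change the limit.)

\textit{Converse.} This is the usual set-difference bound; compare \cite[Lemma 1]{WLK23}. In any DSSP, if $s_J$ is independent of $y_B$, then
\begin{align}
\sum_{j\in J}r_j&=H(s_J\mid y_B)\nonumber\\
&\le H(y_{A(J)\setminus B})+H(s_J\mid y_{A(J)})\nonumber\\
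&\le K\,|A(J)\setminus B|+\sum_{j\in J}(1+\varepsilon r_j).\label{eq:conv}
\end{align}
The first inequality is the chain rule with some conditioning dropped. The second uses the node size and Fano's inequality $H(s_j\mid y_{A_j})\le1+\varepsilon r_j$. Dividing by $K$ and passing to the limit gives $\sum_{j\in J}R_j\le|A(J)\setminus B|$. The choice $J=\{j\}$, $B=A(S)$ is allowed by \eqref{eq:weak} and gives \eqref{eq:R1}. The choice $B=\emptyset$ gives \eqref{eq:R2}. Both inequalities pass to the closure.
\end{proof}

\begin{remark}
The same proof handles other secrecy requirements. Replace \eqref{eq:weak} by the condition that $s_T$ be independent of $y_B$ for each pair $(T,B)$ in a given family. Then \eqref{eq:R1} is replaced by $\sum_{j\in J}R_j\le|A(J)\setminus B|$ for all these pairs and all $J\subseteq T$. Necessity is \eqref{eq:conv}. For sufficiency, Lemma~\ref{lem:matrix} shows that the rows of $[G_{j,i}]_{j\in T,\,i\notin B}$ are linearly independent, and \eqref{eq:pad} is applied to $s_T$. The pairs $([m]\setminus S,A(S))$ with $|S|=t$ give the capacity region under perfect secrecy, which for $t=1$ was found in \cite{WLK23}.
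\end{remark}

\begin{remark}
The short proof has two costs, neither of which affects the capacity region. The matrix $G$ is shown to exist but is not given explicitly. Also, our field has $q^{m+n}$ elements, whereas the nonsingularity lemma of \cite{KMM21} asks only for more than $\max_j|A_j|$ elements, and the perfectly secure scheme of \cite{WLK23} for more than $m$. When very small nodes are required, those constructions remain preferable.
\end{remark}

\end{document}
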